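# Linear Optimal Transport Embedding: A sharp cubic lower bound on the distortion away from shifts and scalings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear Optimal Transportation (LOT) replaces Wasserstein distances by $L^2$ distances between transport maps from a fixed reference. Moosmüller and Cloninger showed that this is exact on the shifts and scalings of a template, and nearly exact on their perturbations. We prove a converse. In dimension $n\ge3$, for a generic smooth reference, the LOT distance to the template is exact only within an $(n+2)$-parameter family, generated by shifts, scalings and displacement toward the reference. For an explicit open set of references, every measure in a fixed ball at Wasserstein-1 distance $\varepsilon$ from this family incurs an error of at least $c\varepsilon^3$. The exponent $3$ is optimal for each such reference. In the plane the converse fails: for an open set of references, LOT is an isometry on an infinite-dimensional family.

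**Keywords:** Optimal transport, linear embedding, quantitative rigidity, subelliptic estimates

**Math Subject Classification:** 49Q22, 35H20, 68T10

## 1 Introduction

In many learning problems each data point is a probability measure on $\mathbb R^n$, and data points are compared in the Wasserstein-2 distance $W_2$. Linear Optimal Transportation [18] fixes a reference $\sigma$, represents $\nu$ by the optimal map $F_\sigma(\nu)=T_\sigma^\nu$, and uses the distance
$$W_2^{\mathrm{LOT}}(\nu_1,\nu_2)=\|T_\sigma^{\nu_1}-T_\sigma^{\nu_2}\|_{L^2(\sigma)}\ \ge\ W_2(\nu_1,\nu_2).$$
A data set then costs one transport problem per measure instead of one per pair. One would like to know on which data sets the two distances are close.

Moosmüller and Cloninger [12, Theorem 4.1] gave a sufficient condition. On $\varepsilon$-perturbations of shifts and scalings of a template $\mu$, they bound the error by $O(\varepsilon^{2/15})$, and by $O(\varepsilon^{1/2})$ when $\mu$ and $\sigma$ are regular. These rates come from stability estimates for optimal maps, which have since been sharpened. For targets in a fixed ball the exponent was raised to $1/6$ in [5] and to its optimal value $1/3$ in [13], see also [17]. At regular targets the dependence is Lipschitz [11].

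This paper concerns the other way in which the theorem might be improved: replacing shifts and scalings by a larger class of deformations. Larger classes exist for special pairs $(\mu,\sigma)$, for example pairs related by a coordinatewise or a radial map [2, 10].

The obstructions known to us are qualitative. Aldroubi, Li and Rohde [1] proved that a deformation commuting with LOT for *every* template is a shift and scaling. For one template, Khurana, Kannan, Cloninger and Moosmüller [10] showed that the Jacobian of a compatible $C^1$ gradient map must commute with that of the transport map. They classified these deformations when the eigenvectors are constant. The same commutation condition describes the zeros of Otto's formula for the curvature of Wasserstein space [14, 15]. Its smooth local solutions have been studied as extensions of hyperbolic conservation laws by Jenssen and Kogan [9].

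None of these results says whether LOT can be *almost* exact on a large class. We answer this with a lower bound of optimal order, which requires no regularity of the deformed measure.

### 1.1 Main contributions

Let $\mathcal A$ be the space of maps $\alpha\,\mathrm{Id}+\beta\,T_\mu^\sigma+c$ with $\alpha,\beta\in\mathbb R$ and $c\in\mathbb R^n$. Let $\mathcal A\star\mu=\{g_\sharp\mu:g\in\mathcal A\}$.

- Concerning approximate isometry, we prove:

  **Theorem 1.1 (Informal statement of Theorems 4.1 and 4.3).** *Let $n\ge3$, and let $T_\mu^\sigma$ satisfy an open condition on its first two derivatives. If $\nu$ is at distance $\varepsilon$ from $\mathcal A\star\mu$, then*
  $$W_2^{\mathrm{LOT}}(\mu,\nu)\ge W_2(\mu,\nu)+c\,\varepsilon^3 .$$
  *The exponent $3$ cannot be lowered for any smooth reference.*

  So the hypothesis of [12] is necessary, up to one extra parameter and the width of the tube. With two references the extra parameter disappears.

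- Concerning exact isometry, we prove:

  **Theorem 1.2 (Informal statement of Theorem 4.6).** *For $n\ge3$ and a generic smooth reference, $W_2^{\mathrm{LOT}}(\mu,\nu)=W_2(\mu,\nu)$ if and only if $T_\mu^\nu\in\mathcal A$.*

- We show by example that the restriction $n\ge3$ is needed.

## 2 Preliminaries: Optimal Mass Transport

Let $\mathscr P_2(\mathbb R^n)$ be the probability measures with finite second moment, and let $\|\cdot\|_\rho$ be the norm of $L^2(\rho)$.

**Theorem 2.1 (Brenier [3]).** *Let $\rho,\nu\in\mathscr P_2(\mathbb R^n)$ with $\rho$ absolutely continuous. The optimal coupling for the quadratic cost is unique and is induced by a map $T_\rho^\nu$. This map is the only gradient of a convex function that pushes $\rho$ to $\nu$.*

If $\nu$ is supported in the closed unit ball, the potential can be taken convex and $1$-Lipschitz on $\mathbb R^n$.

For convex $\varphi:\mathbb R^n\to\mathbb R$ with Legendre transform $\varphi^*$, put
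$$\operatorname{gap}_\varphi(x,y)=\varphi(x)+\varphi^*(y)-x\cdot y\ge0.$$
We use the standard inequalities
$$\frac1{2L}|y-\nabla\varphi(x)|^2\le\operatorname{gap}_\varphi(x,y)\le\frac L2|y-\nabla\varphi(x)|^2. \tag{2.1}$$
The first holds if $\nabla\varphi$ is $L$-Lipschitz, and the second if $D^2\varphi\ge L^{-1}I$.

**Theorem 2.2 (Manole, Balakrishnan, Niles-Weed and Wasserman [11]).** *Let $\rho,\nu$ be as above, and let $L^{-1}I\le D^2\varphi\le LI$ on $\mathbb R^n$. Then*
$$\|T_\rho^\nu-\nabla\varphi\|_\rho\le L\,W_2(\nu,(\nabla\varphi)_\sharp\rho).$$

*Proof.* The optimal coupling of $\rho$ and $\nu$ minimizes $\int\operatorname{gap}_\varphi$. Compare it with the law of $(\nabla\varphi^*(y'),y)$, where $(y',y)$ optimally couples $(\nabla\varphi)_\sharp\rho$ and $\nu$, and apply (2.1). ∎

## 3 The LOT distortion and its properties

Throughout, $\Omega\subset\mathbb R^n$ is a bounded, smooth, uniformly convex open set. The template $\mu$ has a density that lies between two positive constants on $\Omega$ and vanishes elsewhere.

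Let $\Psi$ be the set of $\psi\in C^\infty(\overline\Omega)$ such that $H:=D^2\psi$ is positive definite on $\overline\Omega$ and $\nabla\psi(\Omega)$ is uniformly convex. This set is open. Our references are the measures
$$\sigma=(\nabla\psi)_\sharp\mu,\qquad\psi\in\Psi,$$
so that $T_\mu^\sigma=\nabla\psi$. By [4, 16], this covers all pairs of smooth positive densities on the closures of smooth uniformly convex domains. Constants $c,C>0$ may depend on $\mu$ and $\psi$.

We extend $\psi$ to $\mathbb R^n$ with $C^{-1}I\le H\le CI$. To do so, take a compactly supported smooth extension and add a large multiple of $\zeta(\operatorname{dist}(\cdot,\Omega))$. Here $\zeta$ is smooth and vanishes on $(-\infty,0]$, with $\zeta''>0$ on $(0,\infty)$ and $\zeta''=1$ on $[1,\infty)$.

**Definition 3.1.** The *distortion* is
$$\Delta(\nu_1,\nu_2)=W_2^{\mathrm{LOT}}(\nu_1,\nu_2)^2-W_2(\nu_1,\nu_2)^2,\qquad \Delta(\nu)=\Delta(\mu,\nu).$$

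Two maps push $\mu$ to $\nu$: the optimal one, and the one that passes through the reference. We write
$$S=T_\mu^\nu=\nabla a,\qquad G=T_\sigma^\nu\circ\nabla\psi .$$
If $T_\sigma^\nu=\nabla\varphi$ and $b=\varphi\circ\nabla\psi$, then $a,b$ are locally Lipschitz on $\Omega$, and
$$\nabla b-H\nabla a=H(G-S). \tag{3.1}$$

**Lemma 3.2.** *Let $\nu\in\mathscr P_2(\mathbb R^n)$.*

1. *We have $\Delta(\nu)=2\int x\cdot(S-G)\,d\mu$, and $\Delta(\nu)=0$ if and only if $G=S$. Pushing $\nu$ forward by $y\mapsto ty+c$, $t>0$, multiplies $\Delta(\nu)$ by $t$.*
2. *If $a$ is finite and convex on $\mathbb R^n$, then $\Delta(\nu)=2\int\operatorname{gap}_a(x,G(x))\,d\mu$.*
3. *If $S\in\mathcal A$, then $\Delta(\nu)=0$.*

*Proof.* This follows from Theorem 2.1; see Section 6.3. ∎

Where $H$ has simple eigenvalues $\lambda_1<\dots<\lambda_n$, let $e_1,\dots,e_n$ be smooth unit eigenvectors. Put $X_i=e_i\cdot\nabla$ and, for distinct $i,j,k$,
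$$\tau_{ijk}=D^3\psi(e_i,e_j,e_k).$$

**Definition 3.3.** Let $n\ge3$. We call $\psi$ *twisted at $x$* if $H(x)$ has simple eigenvalues and fewer than $\binom{n-1}2$ of the numbers $\tau_{ijk}(x)$, $i<j<k$, vanish. We call $\psi$ *twisted* if this holds at every point of $\overline\Omega$.

For $n=3$ the condition on third derivatives is just $\tau_{123}\ne0$. Twisted potentials form an open set, which is nonempty for every $\mu$ (Section 5).

**Lemma 3.4.**

1. *If $\psi$ is twisted at $x$, then for each $i$ there are $j,k\ne i$ with $e_i\cdot[X_j,X_k]\ne0$ at $x$.*
2. *Let $\psi$ be twisted at every point of a connected open set $U$. If $u,v\in L^1_{\rm loc}(U)$ satisfy $\nabla v=H\nabla u$ as distributions, then $\nabla u$ agrees on $U$ with an element of $\mathcal A$.*

*Proof.* This is a moving-frame computation of the kind used in [9]; see Section 6.3. ∎

## 4 Rigidity of LOT embedding space

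### 4.1 Lower bounds on the approximation error

The main result of the paper is the following.

**Theorem 4.1.** *Let $n\ge3$ and let $\psi\in\Psi$ be twisted. There is $C=C(\mu,\psi)$ such that the following hold.*

1. *For every probability measure $\nu$ supported in a ball of radius $R$,*
$$W_1(\nu,\mathcal A\star\mu)^3\le\inf_{g\in\mathcal A}\|T_\mu^\nu-g\|_{L^1(\mu)}^3\le CR^2\,\Delta(\nu).$$
2. *If $\nu=(\nabla a)_\sharp\mu$, where $a$ is convex on $\mathbb R^n$ and $\nabla a$ is $R$-Lipschitz, then*
$$W_2(\nu,\mathcal A\star\mu)^3\le\inf_{g\in\mathcal A}\|T_\mu^\nu-g\|_{\mu}^3\le CR^2\,\Delta(\nu).$$

*Proof.* The main ingredient is an estimate for the system (3.1) that recovers half a derivative up to the boundary (Theorem 6.1). The proof is completed in Section 6.4. ∎

This gives a converse to [12, Theorem 4.1].

**Corollary 4.2.** *Let $\psi$ be twisted. Let $\mathcal F\ni\mu$ be a family of measures supported in one ball of radius $R$, on which $W_2^{\mathrm{LOT}}\le W_2+\delta$. Then for each $\nu\in\mathcal F$, the map $T_\mu^\nu$ is within $CR\,\delta^{1/3}$ of $\mathcal A$ in $L^1(\mu)$.*

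*If the hypothesis also holds for a second twisted potential $\psi'$ with $\nabla\psi'\notin\mathcal A$, then $T_\mu^\nu$ is within $C'R\,\delta^{1/3}$ of the shifts and scalings $\{\alpha\,\mathrm{Id}+c:\alpha\ge0\}$.*

The next theorem shows that the exponent in Theorem 4.1 is optimal.

**Theorem 4.3.** *For every $\psi\in\Psi$ and all small $\varepsilon>0$ there is $u\in C_c^\infty(\Omega)$, with $|\nabla u|\le C\varepsilon$ and $\|D^2u\|_{\rm op}\le\frac12$, such that $\nu_\varepsilon=(\mathrm{Id}+\nabla u)_\sharp\mu$ satisfies*
$$W_1(\nu_\varepsilon,\mathcal A\star\mu)\ge c\,\varepsilon,\qquad\Delta(\nu_\varepsilon)\le C\varepsilon^3 .$$

*Proof.* The function $u$ is a sum of wave packets aligned with eigenvectors of $H$; see Section 6.4. ∎

Translating $\nu_\varepsilon$ by a unit vector preserves both inequalities and makes $W_2(\mu,\nu_\varepsilon)\ge\frac12$. Then $W_2^{\mathrm{LOT}}-W_2\le C\varepsilon^3$, so the exponent $1/3$ in the first part of Corollary 4.2 is optimal too.

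For comparison we record the upper bound that follows from Theorem 2.2.

**Proposition 4.4.** *Let $\psi\in\Psi$. For $i=1,2$ let $g_i=\alpha_i\mathrm{Id}+\beta_i\nabla\psi+c_i$, with $\alpha_i,\beta_i\ge0$ and $R^{-1}\le\alpha_i+\beta_i\le R$. If $W_2(\nu_i,(g_i)_\sharp\mu)\le\varepsilon$ for $i=1,2$, then*
$$\Delta(\nu_1,\nu_2)\le C_R\,\varepsilon^2.$$
*If $\psi$ is twisted, the order $\varepsilon^2$ is attained.*

*Proof.* See Section 6.4. ∎

Thus, for a twisted reference, small Lipschitz gradient deformations at distance $\varepsilon$ from $\mathcal A$ have distortion at least of order $\varepsilon^3$. On the $\varepsilon$-tube of Proposition 4.4 the distortion is at most of order $\varepsilon^2$. Both orders occur.

**Remark 4.5.** Here is the intuition for the exponent. A displacement wave of amplitude $\varepsilon$ needs wavelength at least of order $\varepsilon$ to keep the map monotone. To avoid distortion, its fronts should be orthogonal to some $e_i$. Lemma 3.4(1) says that no such hypersurfaces exist. The best compromise uses patches of width $\sqrt\varepsilon$, with angular error $\sqrt\varepsilon$, and costs $(\varepsilon\sqrt\varepsilon)^2$.

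### 4.2 Results for generic references

Twistedness can fail on thin sets in a way that survives perturbation. Generically this does not affect the set on which LOT is exact.

**Theorem 4.6.** *Let $n\ge3$ and $\psi_0\in\Psi$. For almost every polynomial $P$ of degree at most $4$ with $\psi=\psi_0+P\in\Psi$, the following hold.*

1. *A measure $\nu\in\mathscr P_2(\mathbb R^n)$ has $\Delta(\nu)=0$ if and only if $T_\mu^\nu\in\mathcal A$.*
2. *If $n\ge4$, there is a relatively closed null set $Z\subset\Omega$ with the following property. For every compact $K\subset\Omega\setminus Z$ and every $\nu$ supported in a ball of radius $R$,*
$$\inf_{g\in\mathcal A}\|T_\mu^\nu-g\|_{L^1(K)}^3\le C_KR^2\Delta(\nu).$$
3. *If $n\ge5$ and $H$ has simple eigenvalues on $\overline\Omega$, then $\psi$ is twisted.*

*Proof.* We combine Lemma 3.4 with transversality; see Section 6.4. ∎

**Remark 4.7.** We do not know whether the global bound of Theorem 4.1 holds for generic references that are not twisted. We also do not claim its $W_2$ version without the Lipschitz assumption.

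## 5 Example: Perturbing a stretched reference

Let $n\ge3$ and
$$\psi_t(x)=\frac12\sum_{i=1}^n i\,x_i^2+t\sum_{i<j<k}x_ix_jx_k .$$
At $t=0$ the reference is a stretched copy of the template. LOT is then exact on the infinite-dimensional family of coordinatewise increasing deformations [10].

For small $t\ne0$ we have $\psi_t\in\Psi$, the eigenvalues are simple, and the eigenvectors are within $O(t)$ of the axes. Hence $\tau_{ijk}=\pm t+O(t^2)$, and $\psi_t$ is twisted. By Lemmas 3.2 and 3.4, the exact family collapses to $n+2$ parameters.

In the plane there is no such collapse.

**Proposition 5.1.** *Let $n=2$, and let $\psi\in\Psi$ satisfy $\partial_{12}\psi\ne0$ on $\overline\Omega$ in some orthonormal coordinates. There are an infinite-dimensional space $V\subset C^\infty(\overline\Omega)$ and $r>0$ such that $F_\sigma$ is an isometry on*
$$\{(\mathrm{Id}+\nabla u)_\sharp\mu:\ u\in V,\ \|u\|_{C^3}\le r\}.$$

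The hypothesis is open, and it holds near every quadratic $\psi\in\Psi$ with non-scalar Hessian.

*Proof.* Extend $m=(\partial_{11}\psi-\partial_{22}\psi)/\partial_{12}\psi$ from $\overline\Omega$ to a compactly supported smooth function. On $\overline\Omega$, the matrix $D^2u$ commutes with $H$ exactly when
$$\partial_{11}u-m\,\partial_{12}u-\partial_{22}u=0 .$$
This linear equation is strictly hyperbolic with $x_1$ as time. It has a global smooth solution for all compactly supported smooth Cauchy data on a line $\{x_1=\mathrm{const}\}$ through $\Omega$. Let $V$ consist of the restrictions of these solutions.

For small $r$, the maps $\nabla\psi$ and $\mathrm{Id}+\nabla u$ are diffeomorphisms of $\Omega$ onto convex sets. Their Jacobians are positive definite. They commute with one another, because $H$ has simple eigenvalues. So for any two such maps $g_1,g_2$, the map $g_2\circ g_1^{-1}$ has a symmetric positive definite Jacobian on a convex set, and is optimal. Both distances between $(g_1)_\sharp\mu$ and $(g_2)_\sharp\mu$ therefore equal $\|g_1-g_2\|_\mu$. ∎

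## 6 Appendix

### 6.1 Regularity of approximate solutions

In this subsection and the next, $\psi$ is twisted and $1\le p<2$. We write $\|\cdot\|$ for the norm of $L^p(\Omega)$ with Lebesgue measure. Constants may depend on $p$.

Choose the $e_i$ smoothly on the simply connected set $\overline\Omega$, and extend them to compactly supported smooth fields. Let $d$ be a smooth function that is positive exactly on $\Omega$ and equals the signed distance near $\partial\Omega$. Put $\Omega_t=\{d>t\}$.

Let $A_h$ be convolution with $\rho_h=h^{-n}\rho(\cdot/h)$, where $\rho$ is a smooth probability density supported in the unit ball. Functions on $\Omega$ are extended by zero. For Lipschitz functions $u,v$ on $\Omega$ define
$$\eta=\eta(u,v)=\|\nabla v-H\nabla u\|+\|u\|+\|v\| .$$

**Theorem 6.1.** *For $w\in\{u,v\}$ and $0<h\le1$,*
$$\|w-A_hw\|_{L^p(\mathbb R^n)}+h\|\nabla A_hw\|_{L^p(\mathbb R^n)}\le Ch^{1/2}\eta .$$

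The proof rests on a splitting of $w$. The function $f_i=v-\lambda_iu$ satisfies
$$X_if_i=e_i\cdot(\nabla v-H\nabla u)-(X_i\lambda_i)u .$$
For $i\ne j$ we have $u=(f_i-f_j)/(\lambda_j-\lambda_i)$ and $v=(\lambda_jf_i-\lambda_if_j)/(\lambda_j-\lambda_i)$. Hence, with $w_{ij}$ a smooth multiple of $f_i$,
$$w=w_{ij}+w_{ji},\qquad\|w_{ij}\|+\|X_iw_{ij}\|\le C\eta\qquad(i\ne j). \tag{6.1}$$

We first control $w$ near the boundary.

**Lemma 6.2.** *We have $\|w\,d^{-1/2}\|\le C\eta$.*

*Proof.* Multiplying $u$ and $v$ by a fixed smooth function increases $\eta$ by at most a constant factor. By a partition of unity, we may assume that they are supported in a small neighborhood of a point $x_0\in\partial\Omega$.

Put $\omega=1-p/2>0$. Suppose that $f$ is Lipschitz and that $\theta\in C^\infty(\Omega)$ satisfies
$$|\theta|\le Cd^{(1-p)/2},\qquad|\theta X_jd|\le Cd^{\omega},\qquad|X_j\theta|\le Cd^{-p/2}. \tag{6.2}$$
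Integrate by parts on $\Omega_t$ and let $t\to0$. The boundary term is $O(t^\omega)$, so Hölder's inequality gives
$$\Big|\int_\Omega|f|^pX_j\theta\Big|\le C\|fd^{-1/2}\|^{p-1}\big(\|X_jf\|+\|f\|\big). \tag{6.3}$$
The weighted norms are finite because $p<2$.

Choose $i$ with $X_id(x_0)\ne0$. Taking $\theta=d^\omega$ and the field $X_i$ in (6.3) yields
$$\|w_{ij}d^{-1/2}\|\le C\eta\qquad\text{for all }j\ne i. \tag{6.4}$$
If there are two such indices $i$, then (6.1) finishes the proof.

Otherwise $\nabla d(x_0)=\pm e_i(x_0)$. By Lemma 3.4(1) there are $X=X_j$ and $Y=X_k$, with $j,k\ne i$, such that $[X,Y]d\ge c_1>0$ near $x_0$. Put
$$r^2=(Xd)^2+(Yd)^2,\qquad q=r^2/d.$$
For a compactly supported smooth $\chi\ge0$ on $[0,\infty)$, to be chosen, let
$$\theta_X=d^{-p/2}\Big(\chi(q)\,Yd+\frac{Xd}{1+q}\Big),\qquad\theta_Y=d^{-p/2}\Big(-\chi(q)\,Xd+\frac{Yd}{1+q}\Big).$$
Since $|Xq|+|Yq|\le C(1+q)r/d$, these functions satisfy (6.2) for $X$ and $Y$ respectively.

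We compute $X\theta_X+Y\theta_Y$. The field $J=(Yd)X-(Xd)Y$ satisfies $Jd=0$ and $|Jq|\le Cq$. So the terms containing $\chi$ contribute
$$d^{-p/2}\big(\chi(q)[X,Y]d+\chi'(q)Jq\big).$$
(In contact geometry $J$ directs the characteristic foliation of a surface, and its nonzero divergence at singular points is classical [7].)

The field $N=(Xd)X+(Yd)Y$ satisfies $Nd=r^2$ and $|N(r^2)|\le Cr^2$. So the remaining terms contribute
$$N\Big(\frac{d^\omega}{d+r^2}\Big)+\frac{d^\omega(X^2d+Y^2d)}{d+r^2}=d^{-p/2}\,\frac{\omega q+O(1)}{1+q}.$$
Thus, near $x_0$ and with $C_1$ independent of $\chi$,
$$X\theta_X+Y\theta_Y\ge d^{-p/2}\Big(c_1\chi(q)-C_1q|\chi'(q)|+\omega-\frac{C_1}{1+q}\Big).$$
Choose $\chi=C_1/c_1$ on $[0,4C_1/\omega]$, with $C_1q|\chi'|\le\omega/4$ everywhere. This is compatible with compact support because $\int^\infty dq/q=\infty$. The right side is then at least $\frac\omega2d^{-p/2}$.

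Writing $I=\|wd^{-1/2}\|$, we obtain
$$\frac\omega2I^p\le\int|w|^pX\theta_X+\int|w|^pY\theta_Y .$$
Replace $w$ by $w_{ji}$ in the first integral and by $w_{ki}$ in the second. By (6.1), (6.2) and (6.4), the error is at most $C\eta(I+\eta)^{p-1}$. By (6.3), the resulting integrals obey the same bound. Hence $I^p\le C\eta(I+\eta)^{p-1}$, which gives $I\le C\eta$. ∎

*Proof of Theorem 6.1.* In Steps 1 and 2, $h$ is smaller than a fixed constant.

**Step 1: Mixed derivatives.** For Lipschitz $f$ and $x\in\Omega_h$, integration by parts gives the Friedrichs commutator formula
$$X_iA_hf(x)-A_h(X_if)(x)=\int\Big[(e_i(x)-e_i(z))\cdot\nabla\rho_h(x-z)+\rho_h(x-z)\operatorname{div}e_i(z)\Big]f(z)\,dz .$$
The kernel is supported in $|x-z|\le h$, and its $x$-gradient is $O(h^{-n-1})$. Therefore
$$\|\nabla X_iA_hf\|_{L^p(\Omega_h)}\le Ch^{-1}(\|X_if\|+\|f\|).$$
For $j\ne i$ write
$$X_jX_iA_hw=X_j(X_iA_hw_{ij})+X_i(X_jA_hw_{ji})+[X_j,X_i]A_hw_{ji}.$$
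Using (6.1), we find that $\phi_i=X_iA_hw$ satisfies
$$\|X_j\phi_i\|_{L^p(\Omega_h)}\le C\eta/h\qquad(j\ne i). \tag{6.5}$$
From $\|w\|\le\eta$ alone we also have
$$\|\phi_i\|_{L^p(\mathbb R^n)}\le C\eta/h,\qquad\|\nabla\phi_i\|_{L^p(\mathbb R^n)}\le C\eta/h^2. \tag{6.6}$$

**Step 2: The missing direction.** We use Hörmander's idea [8] of moving along commutator loops, and we orient the loops so that they stay in $\Omega$.

Fix $i$ and a vector $y$ with $|y|\le2h$. Tile $\mathbb R^n$ by cubes $Q$ of side $\sqrt h$. In each cube that meets $\Omega$, pick $x_Q\in Q\cap\Omega$. By Lemma 3.4(1) and compactness of $\overline\Omega$, there are $j,k\ne i$ such that
$$y=s\,[X_j,X_k](x_Q)+\sum_{l\ne i}s_l\,e_l(x_Q),\qquad|s|,|s_l|\le Ch .$$
Choose $X=\pm X_j$ and $Y=\pm X_k$ with $Xd(x_Q)\ge0$ and $Yd(x_Q)\ge0$. Exchanging $X$ and $Y$ if necessary, we have $s[X_j,X_k]=t^2[X,Y]$ with $t=\sqrt{|s|}$.

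Starting at $x\in Q$, flow along $X,Y,-X,-Y$ for time $t$ each. Then flow along each $X_l$, $l\ne i$, for time $s_l$. By Taylor expansion the endpoint is $x+y+O(h^{3/2})$. Join it to $x+y$ by a segment.

During the first four flows,
$$d=d(x)+t_1Xd(x_Q)+t_2Yd(x_Q)+O(h)\qquad\text{with }t_1,t_2\in[0,t].$$
The rest of the path has length $O(h)$. So $d\ge d(x)-Ch$ on the whole path. For a large fixed $M$, the path therefore stays in $\Omega_h$ whenever $x\in\Omega_{Mh}$.

Each intermediate position is a function of $x\in Q$ with derivative $I+O(\sqrt h)$. It is thus injective, with Jacobian at least $\frac12$. Its values lie in a fixed dilate $Q^*$ of $Q$. Integrating along the path and using Minkowski's inequality gives
$$\|\phi_i(\cdot+y)-\phi_i\|_{L^p(Q\cap\Omega_{Mh})}\le Ch^{1/2}\sum_{l\ne i}\|X_l\phi_i\|_{L^p(Q^*\cap\Omega_h)}+Ch^{3/2}\|\nabla\phi_i\|_{L^p(Q^*)} .$$
The cubes $Q^*$ have bounded overlap. Summing $p$-th powers and using (6.5) and (6.6), we get
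$$\|\phi_i(\cdot+y)-\phi_i\|_{L^p(\Omega_{Mh})}\le Ch^{-1/2}\eta . \tag{6.7}$$

**Step 3: Summation over scales.** We claim that for $h\le2$ and $|y|\le2h$,
$$\|\nabla A_hw(\cdot+y)-\nabla A_hw\|_{L^p(\mathbb R^n)}\le Ch^{-1/2}\eta . \tag{6.8}$$
This is trivial when $h$ is bounded below, so let $h$ be small. On $\Omega_{Mh}$ the bound follows from (6.6), (6.7) and $\nabla A_hw=\sum_i\phi_ie_i$. Outside $\Omega_{Mh}$, both terms involve only the values of $w$ on $\Omega\setminus\Omega_{(M+3)h}$. There $w$ has norm at most $Ch^{1/2}\eta$ by Lemma 6.2. This proves (6.8).

Now use the identity
$$A_h-A_{2h}=(\mathrm{Id}-A_{2h})A_h-(\mathrm{Id}-A_h)A_{2h}.$$
Together with (6.8), it gives $\|\nabla(A_h-A_{2h})w\|_{L^p(\mathbb R^n)}\le Ch^{-1/2}\eta$ for $h\le1$. Summing over $h,2h,4h,\dots$ up to unit scale gives $\|\nabla A_hw\|_{L^p(\mathbb R^n)}\le Ch^{-1/2}\eta$.

The same identity now gives $\|(A_h-A_{2h})w\|_{L^p(\mathbb R^n)}\le Ch^{1/2}\eta$. Summing over $h/2,h/4,\dots$ completes the proof. ∎

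### 6.2 Set-up for the rigidity results

Let $\mathcal N$ be the space of pairs $(a_0,b_0)\in L^p(\Omega)^2$ with $\nabla b_0=H\nabla a_0$. By Lemma 3.4(2), these pairs satisfy $\nabla a_0\in\mathcal A$. In particular $\mathcal N$ is a finite-dimensional subspace of $C^\infty(\overline\Omega)^2$.

**Corollary 6.3.** *For Lipschitz $a,b$ on $\Omega$ there is $(a_0,b_0)\in\mathcal N$ with*
$$\eta(a-a_0,b-b_0)\le C\|\nabla b-H\nabla a\|.$$

*Proof.* Otherwise, after subtracting nearest points of $\mathcal N$ and normalizing, we find pairs $(u_m,v_m)$ whose norm and distance to $\mathcal N$ both equal $1$, with $\|\nabla v_m-H\nabla u_m\|\to0$. Each $A_h$ is compact on $L^p(\Omega)$, so Theorem 6.1 makes this sequence precompact. A limit point lies in $\mathcal N$ and has distance $1$ from $\mathcal N$, a contradiction. ∎

The second part of the next lemma is Gigli's inequality [6, Proposition 3.3]. The first is a variant of it for nonsmooth potentials.

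**Lemma 6.4.** *Let $\nu=(\nabla a)_\sharp\mu$ with $a$ convex on $\mathbb R^n$.*

1. *If $a$ is $1$-Lipschitz, then $\|G-S\|_{L^1(\Omega)}\le C\Delta(\nu)^{1/2}$.*
2. *If $\nabla a$ is $L$-Lipschitz, then $\|G-S\|_\mu^2\le L\Delta(\nu)$.*

*Proof.* Part 2 follows from Lemma 3.2(2) and (2.1).

For part 1, the definition of $a^*$ and the convexity of $a$ give, for every $z$,
$$\begin{aligned}\operatorname{gap}_a(x,G)&\ge z\cdot G-a(x+z)+a(x)\\&\ge z\cdot(G-S)-\big[a(x+z)+a(x-z)-2a(x)\big].\end{aligned}$$
Let $z$ be $\pm t$ times a coordinate vector, with the sign chosen at each $x$ so that $z\cdot(G-S)\ge0$. The bracket is nonnegative and does not depend on the sign. Its integral over any line parallel to $z$ is at most $2t^2$, because the slope of $a$ on that line increases by at most $2$.

Integrating over $\Omega$ and summing over coordinates gives $\|G-S\|_{L^1(\Omega)}\le C(\Delta(\nu)/t+t)$. Optimize in $t>0$. ∎

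### 6.3 Proofs of Section 3

*Proof of Lemma 3.2.* A change of variables gives $\Delta(\nu)=\|G-\mathrm{Id}\|_\mu^2-\|S-\mathrm{Id}\|_\mu^2$. Since $\|G\|_\mu=\|S\|_\mu$, the formula in part 1 follows. Uniqueness of the optimal map shows that $\Delta(\nu)=0$ only if $G=S$. A shift and scaling of $\nu$ replaces $S,G$ by $tS+c$, $tG+c$.

Part 2 follows from
$$\int a^*(G)\,d\mu=\int a^*(S)\,d\mu=\int(x\cdot S-a)\,d\mu.$$

For part 3, let $S=\alpha\,\mathrm{Id}+\beta\nabla\psi+c$, so that $\alpha I+\beta H\ge0$ on $\Omega$. Then $S\circ\nabla\psi^*$ is the gradient of $\alpha\psi^*(z)+\beta|z|^2/2+c\cdot z$. This function has Hessian $(\alpha I+\beta H)H^{-1}\ge0$ on the convex set $\nabla\psi(\Omega)$. So $S\circ\nabla\psi^*=T_\sigma^\nu$, which means $G=S$. ∎

*Proof of Lemma 3.4.* Put $\Gamma_{ijk}=(X_ie_j)\cdot e_k=-\Gamma_{ikj}$. For distinct $i,j,k$, differentiating $e_j\cdot He_k=0$ along $e_i$ gives
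$$\tau_{ijk}=(\lambda_j-\lambda_k)\Gamma_{ijk}. \tag{6.9}$$
Hence
$$e_i\cdot[X_j,X_k]=\Gamma_{jki}-\Gamma_{kji}=\frac{\lambda_j-\lambda_k}{(\lambda_k-\lambda_i)(\lambda_j-\lambda_i)}\,\tau_{ijk}.$$
The index $i$ lies in $\binom{n-1}2$ triples, so one of these numbers is nonzero. This proves part 1.

For part 2, take the curl of $\nabla v=H\nabla u$. The third derivatives of $\psi$ cancel, and we find that $D^2u$ commutes with $H$. So locally $D^2u=\sum_i\kappa_i\,e_ie_i^T$ for distributions $\kappa_i$. The computation that gave (6.9) now gives
$$D^3u(e_i,e_j,e_k)=(\kappa_j-\kappa_k)\Gamma_{ijk}=\tau_{ijk}\frac{\kappa_j-\kappa_k}{\lambda_j-\lambda_k}.$$
The left side is symmetric in $i,j,k$. Therefore, near any point $x_0\in U$ and for each triple with $\tau_{ijk}(x_0)\ne0$,
$$\frac{\kappa_j-\kappa_k}{\lambda_j-\lambda_k}=\frac{\kappa_i-\kappa_k}{\lambda_i-\lambda_k}. \tag{6.10}$$

For a vector $\kappa\in\mathbb R^n$, equation (6.10) says that three of the points $(\lambda_l,\kappa_l)$ are collinear. By Definition 3.3 and Lemma 6.5 below, these equations force all $n$ points onto one line. So (6.10) is a linear system with smooth coefficients and constant rank, whose kernel is spanned by $(1,\dots,1)$ and $(\lambda_1,\dots,\lambda_n)$. Applying its smooth pseudoinverse shows that, near $x_0$,
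$$D^2u=\alpha I+\beta H$$
for distributions $\alpha,\beta$.

For $i\ne j$, the identity $D^3u(e_i,e_j,e_j)=D^3u(e_j,e_i,e_j)$ becomes
$$X_i\alpha+\lambda_jX_i\beta=0.$$
Since $n\ge3$, there are two choices of $j$. Thus $X_i\alpha=X_i\beta=0$ for all $i$, and $\nabla u$ is locally an element of $\mathcal A$.

Where $H$ is not scalar, the coefficients of an element of $\mathcal A$ are determined by its values on any open set. Connectedness of $U$ finishes the proof. ∎

### 6.4 Proofs of Section 4

*Proof of Theorem 4.1.* In both parts, the first inequality follows from the coupling $(T_\mu^\nu,g)_\sharp\mu$.

By Lemma 3.2(1) we may take $R=1$ and translate $\nu$. In part 1 we can then take $a$ convex and $1$-Lipschitz on $\mathbb R^n$, and we set $p=1$. In part 2 we can assume $|\nabla a|\le C$ on $\Omega$, and we set $p=3/2$. In both cases $a$ and $b$ are Lipschitz on $\Omega$. We normalize $a$ to vanish at a point of $\Omega$.

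Put $\varepsilon=\Delta(\nu)^{1/3}$. We may assume that $\varepsilon\le h_0$ for a small constant $h_0$, since otherwise $g=0$ suffices. By (3.1), Lemma 6.4 and Corollary 6.3, there is $(a_0,b_0)\in\mathcal N$ such that $u=a-a_0$ and $v=b-b_0$ satisfy $\eta(u,v)\le C\varepsilon^{3/2}$.

If $\varepsilon=0$ we are done. Otherwise Theorem 6.1 gives
$$\|\nabla A_hu\|_{L^p}\le Ch^{-1/2}\varepsilon^{3/2}\qquad(0<h\le1). \tag{6.11}$$
Also $\|a_0\|_{C^2(\overline\Omega)}\le C$, because $\|a_0\|\le C$ and $\mathcal N$ is finite-dimensional. We show that $g=\nabla a_0$ works.

*Part 1.* Since $a$ is convex and $1$-Lipschitz, the measure $D^2u$ has total variation at most $C$ on $\Omega$. Hence $\|\nabla u-\nabla A_hu\|_{L^1(\Omega_h)}\le Ch$. On $\Omega\setminus\Omega_h$ we use $|\nabla u|\le C$. With (6.11),
$$\|\nabla u\|_{L^1(\Omega)}\le C\big(h+h^{-1/2}\varepsilon^{3/2}\big).$$
Take $h=\varepsilon$.

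*Part 2.* Now $\nabla u$ is $C$-Lipschitz on $\Omega$. Fix $x_0\in\Omega$. For a suitable $C_1$ and all $h\le h_0$, the contraction
$$x\mapsto x_h=x_0+(1-C_1h)(x-x_0)$$
maps $\Omega$ into $\Omega_h$ with Jacobian at least $\frac12$. Moreover $|\nabla u(x)-\nabla A_hu(x_h)|\le C_2h$. Chebyshev's inequality and (6.11) give
$$\big|\{x\in\Omega:|\nabla u|>2C_2h\}\big|\le C\big(h^{-3/2}\varepsilon^{3/2}\big)^{3/2}=C(\varepsilon/h)^{9/4}.$$
As $\nabla u$ is bounded, it follows that $|\{|\nabla u|>t\}|\le C\min\{1,(\varepsilon/t)^{9/4}\}$ for all $t>0$. Integrating against $2t\,dt$ gives $\|\nabla u\|_{L^2(\Omega)}^2\le C\varepsilon^2$. ∎

*Proof of Corollary 4.2.* Both distances are at most $2R$, so $\Delta(\nu)\le4R\delta$. Theorem 4.1 gives the first claim.

For the second, put $\varepsilon=R\delta^{1/3}$. The map $T_\mu^\nu$ is within $C\varepsilon$ of both $\alpha\,\mathrm{Id}+\beta\nabla\psi+c$ and $\alpha'\mathrm{Id}+\beta'\nabla\psi'+c'$. Linear independence gives $|\beta|\le C\varepsilon$. Testing $\operatorname{div}T_\mu^\nu\ge0$ against a fixed nonnegative bump function gives $\alpha\ge-C\varepsilon$. So $T_\mu^\nu$ is within $C\varepsilon$ of $\max\{\alpha,0\}\,\mathrm{Id}+c$. ∎

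*Proof of Theorem 4.3.* Fix a closed cube $Q_0\subset\Omega$ and a nonzero $\chi\in C_c^\infty((0,1)^n)$ with small $C^2$ norm. Consider the cubes $Q=x_Q+\sqrt\varepsilon\,(0,1)^n$, with $x_Q\in\sqrt\varepsilon\,\mathbb Z^n$, that lie in $Q_0$. Let $e_Q$ be a unit eigenvector of $H(x_Q)$, with eigenvalue $\lambda_Q$. Define
$$u_Q(x)=\varepsilon^2\chi\Big(\frac{x-x_Q}{\sqrt\varepsilon}\Big)\cos\Big(\frac{e_Q\cdot x}{\varepsilon}\Big),\qquad u=\sum_Qu_Q,\qquad v=\sum_Q\lambda_Qu_Q .$$
Then $|u|\le C\varepsilon^2$, $|\nabla u|\le C\varepsilon$, and $\|u\|_{C^2}+\|v\|_{C^2}\le C\|\chi\|_{C^2}$. So $\|D^2u\|_{\rm op}\le\frac12$, and $S=\mathrm{Id}+\nabla u$ is the optimal map from $\mu$ to $\nu_\varepsilon$.

On $Q$ we have
$$\nabla u_Q=-\varepsilon\,\chi\Big(\frac{x-x_Q}{\sqrt\varepsilon}\Big)\sin\Big(\frac{e_Q\cdot x}{\varepsilon}\Big)e_Q+O(\varepsilon^{3/2}),\qquad(H-\lambda_QI)e_Q=O(\varepsilon^{1/2}).$$
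The wavelength $\varepsilon$ is much smaller than the side of $Q$, so $\sin^2$ averages to $\frac12+o(1)$ against $\chi^2$. Therefore
$$|\nabla v-H\nabla u|\le C\varepsilon^{3/2},\qquad\|\nabla u\|_\mu^2\ge c\,\varepsilon^2. \tag{6.12}$$

*The distortion.* Since $\chi$ is small, $\varphi=\psi^*+v\circ\nabla\psi^*$ satisfies $C^{-1}I\le D^2\varphi\le CI$. Put
$$G'=\nabla\varphi\circ\nabla\psi=\mathrm{Id}+H^{-1}\nabla v.$$
By (6.12), $|G'-S|\le C\varepsilon^{3/2}$. Theorem 2.2 with $\rho=\sigma$ gives
$$\|G-G'\|_\mu\le C\,W_2(S_\sharp\mu,G'_\sharp\mu)\le C\varepsilon^{3/2}.$$
Lemma 3.2(2) and (2.1) now give $\Delta(\nu_\varepsilon)\le2\|G-S\|_\mu^2\le C\varepsilon^3$.

*The distance.* Taylor's formula and (6.12) give
$$\int u\,d(\nu_\varepsilon-\mu)=\int\big(u(x+\nabla u)-u(x)\big)\,d\mu\ge\tfrac34\|\nabla u\|_\mu^2\ge c\,\varepsilon^2. \tag{6.13}$$
Suppose that $W_1(\nu_\varepsilon,(g_\varepsilon)_\sharp\mu)=o(\varepsilon)$ along a sequence $\varepsilon\to0$, with $g_\varepsilon\in\mathcal A$. The $g_\varepsilon$ are bounded in $L^1(\mu)$, and $\mathcal A$ is finite-dimensional. So a subsequence converges in $C^1(\overline\Omega)$ to some $g\in\mathcal A$ with $g_\sharp\mu=\mu$.

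The critical values of $g$ form a null set, so $g_\sharp\mu=\mu$ forces $\det Dg\ne0$ almost everywhere. It follows that $(g_\varepsilon)_\sharp\mu\to\mu$ in total variation. To see this, approximate the density of $\mu$ in $L^1$ by a finite sum of continuous functions, each supported in a small ball on which $g$ is a diffeomorphism, and change variables. Hence
$$\int u\,d(\nu_\varepsilon-\mu)\le C\varepsilon\,W_1(\nu_\varepsilon,(g_\varepsilon)_\sharp\mu)+C\varepsilon^2\|(g_\varepsilon)_\sharp\mu-\mu\|_{\rm TV}=o(\varepsilon^2).$$
This contradicts (6.13). ∎

*Proof of Proposition 4.4.* Let $G_i=T_\sigma^{\nu_i}\circ\nabla\psi$. Theorem 2.2, applied to the gradient map $g_i\circ\nabla\psi^*$, gives $\|G_i-g_i\|_\mu\le C_R\varepsilon$.

The map $g_2\circ g_1^{-1}$ has the symmetric Jacobian $(\alpha_2I+\beta_2H)(\alpha_1I+\beta_1H)^{-1}$. It therefore equals $\nabla\varphi$ for some $\varphi$ with $C_R^{-1}I\le D^2\varphi\le C_RI$. Every coupling $\pi$ of $\nu_1,\nu_2$ satisfies $\int y_1\cdot y_2\,d\pi\le\int\varphi\,d\nu_1+\int\varphi^*d\nu_2$. Hence
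$$\Delta(\nu_1,\nu_2)\le2\int\operatorname{gap}_\varphi(G_1,G_2)\,d\mu\le C_R\|G_2-\nabla\varphi\circ G_1\|_\mu^2\le C_R\varepsilon^2 .$$

Now let $\psi$ be twisted, and fix a nonzero $u\in C_c^\infty(\Omega)$. By Lemma 3.4(2), $H\nabla u$ is not a gradient. It thus has positive distance from the closed subspace of gradients in $L^2(\Omega)$.

Take $\nu=(\mathrm{Id}+\varepsilon\nabla u)_\sharp\mu$ with $\varepsilon$ small. Since $Hx=\nabla(x\cdot\nabla\psi-\psi)$, equation (3.1) gives $\|G-S\|_\mu\ge c\varepsilon$. Lemma 6.4(2) then gives $\Delta(\nu)\ge c\varepsilon^2$. ∎

*Proof of Theorem 4.6.* The map sending $(x,P)$ to the $4$-jet of $\psi_0+P$ at $x\in\mathbb R^n$ is a submersion. We use the parametric transversality theorem in the following form. Given countably many submanifolds of jets of codimension at least $m$, for almost every $P$ the points $x$ whose jet lies in one of them form a countable union of submanifolds of codimension at least $m$.

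Symmetric matrices with a multiple eigenvalue form a finite union of submanifolds of codimension at least $2$. Where the eigenvalues are simple, the $\tau_{ijk}$ are independent linear functions of $D^3\psi$. So there twistedness fails in codimension $\binom{n-1}2$. For $n\ge5$ this exceeds $n$, which proves part 3.

*Parts 1 and 2 for $n\ge4$.* Let $Z\subset\Omega$ be the relatively closed set where $\psi$ is not twisted. It lies in a countable union of submanifolds of codimension at least $2$. Hence $\Omega\setminus Z$ is connected and has full measure.

If $\Delta(\nu)=0$, then $\nabla b=H\nabla a$ by (3.1), and Lemma 3.4(2) gives $T_\mu^\nu\in\mathcal A$. The converse is Lemma 3.2(3).

For part 2, take $R=1$. Cover $K$ by finitely many balls $B$, with closures in $\Omega\setminus Z$, whose union is connected. Theorem 6.1 and Corollary 6.3 apply with $B$ in place of $\Omega$. The proof of Theorem 4.1(1) then gives $g_B\in\mathcal A$ with $\|S-g_B\|_{L^1(B)}\le C\Delta(\nu)^{1/3}$. For overlapping balls, the coefficients of the $g_B$ differ by at most $C\Delta(\nu)^{1/3}$. So any one $g_B$ works on all of $K$.

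*Part 1 for $n=3$.* Put $\tau=\tau_{123}$. Let $Z$ be the relatively closed set where $H$ has a multiple eigenvalue, or where $\tau=X_l\tau=0$ for some $l$. Now $X_l\tau$ equals $D^4\psi(e_l,e_1,e_2,e_3)$ plus a function of the $3$-jet. So $Z$ again has codimension at least $2$.

In $\Omega\setminus Z$, the set $\Sigma=\{\tau=0\}$ is a smooth surface whose normal is nowhere an eigenvector of $H$. Suppose $\Delta(\nu)=0$. By Lemma 3.4(2), on the two sides of a small piece of $\Sigma$ the pair $(a,b)$ agrees with pairs $(a_\pm,b_\pm)$. These extend smoothly across $\Sigma$ and satisfy $\nabla a_\pm\in\mathcal A$ and $\nabla b_\pm=H\nabla a_\pm$.

By continuity of $a$ and $b$, the differences $a_+-a_-$ and $b_+-b_-$ vanish on this piece. So, for $g=\nabla(a_+-a_-)$, both $g$ and $Hg$ are normal to $\Sigma$. The normal is not an eigenvector, so $g=0$ there.

It follows that $Dg=\alpha I+\beta H$ vanishes on the tangent plane of $\Sigma$. As the eigenvalues of $H$ are simple, $\alpha=\beta=0$, and hence $g\equiv0$. Thus $\nabla a$ is locally in $\mathcal A$ throughout the connected set $\Omega\setminus Z$, and we conclude as before. ∎

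### 6.5 A counting result in the plane

**Lemma 6.5.** *If $n\ge3$ distinct points of the plane are not all collinear, then at least $\binom{n-1}2$ of their triples are not collinear.*

*Proof.* The case $n=3$ is clear. For $n\ge4$, fix a noncollinear triple and remove a point $z$ outside it. By induction, the remaining points contain at least $\binom{n-2}2$ noncollinear triples.

The lines through $z$ split these $n-1$ points into at least two classes. So at least $n-2$ pairs form a noncollinear triple with $z$. The total is at least $\binom{n-2}2+n-2=\binom{n-1}2$. ∎
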